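# Border's Theorem in Polynomial Size: Multi-Unit Auctions and Polymatroids of Small Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian auctions with $n$ bidders whose types are independent and have finite supports, of total size $D$. Their implementable interim allocation rules form a polytope that can have exponentially many facets. For a single item, this polytope is known to be the projection of a linear program of size $O(D^2)$. We give an exact linear program of size $O(kD^2)$ for $k$ identical units, and one of size $O(nD^2)$ for position auctions.

Both follow from one theorem. If the feasibility space is a polymatroid whose rank function is computed by an ordered decision diagram of width $\omega$, then size $O(\omega D^2)$ suffices. For single-parameter bidders, the program also describes the interim rules of all dominant-strategy auctions. We deduce a dichotomy for minor-closed classes of matroids represented over a fixed finite field: unless $\mathsf{FP}=\#\mathsf P$, an exact program can be written down in polynomial time if and only if the class has bounded branch-width.

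Finally, we consider bidders who buy flow to a common sink of a tree, with integer demands and integer capacities at most $C$. There we obtain size $D^2(C+1)^{O(\log n)}$, and size polynomial in $C$ and $D$ on paths and on trees of bounded depth.

## 1 Introduction

When types are drawn from finite supports, designing an optimal auction is a linear programming problem. Giannakopoulos and Hahn [12] use this fact to derive the discrete form of Myerson's theory [22] from LP duality. They then extend it to convex feasibility spaces, including flows on capacitated trees.

Their programs have an allocation variable for every bidder at every profile, so their size is exponential in the number of bidders. This does no harm when the objective is a combination of revenue and welfare, since the optimum then has a closed form. It matters once the designer adds side constraints, such as quotas or budgets, or once types are multi-dimensional. In those cases one would like to give the program to a solver.

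Bayesian incentive constraints involve only the *interim* allocation, which has one coordinate per type. The difficulty is to express that an interim allocation comes from a feasible auction. Border's theorem [2, 3] and its extensions do this with one inequality for every *set* of types. So the ex-post description has exponentially many variables, and the interim description has exponentially many constraints.

We ask when there is an exact description that is small in both respects. For a single item there is one, due to Alaei, Fu, Haghpanah, Hartline and Malekian [1]. To our knowledge, none was known for $k$ identical units with $k$ part of the input. We give such a description for a wide class of polymatroid settings, including this one.

### 1.1 Related Work

Discrete optimal auctions are treated in [8, 12, 18], and Vohra [27] develops the linear programming approach to mechanism design. Border's characterization was extended to polymatroidal constraints by Che, Kim and Mierendorff [6] and by Alaei et al. [1].

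The work of Alaei et al. is the closest to ours. For one item, they show that every implementable interim rule arises from passing a token along the bidders, which gives a program of quadratic size. Passing $k$ tokens in the same way would track the joint distribution of their holders and use $D^{\Theta(k)}$ variables. For $k$ units they instead optimize over the exponentially many inequalities with a separation oracle. Cai, Daskalakis and Weinberg give exact oracle-based algorithms for additive bidders [4], and sampling-based approximations for general feasibility constraints [5].

Gopalan, Nisan and Roughgarden [13] show that Border's theorem has no tractable extension to several settings, including public projects and graphic matroids, unless the polynomial hierarchy collapses. Our negative results adapt their counting reductions.

An efficient oracle does not imply a small linear program. The matching polytope is a counterexample [25], and exponential lower bounds for matroids are known as well [24]. A recent preprint [28] gives superpolynomial lower bounds for matroids that admit efficient optimization. See [9] for background on extended formulations.

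The usual way to turn a dynamic program into a linear program is to send flow through its state graph [20]. Our formulation uses a state graph but sends no flow through it. The graphs themselves come from algorithms for the Tutte polynomial: Sekine, Imai and Tani [26] merge equal minors into a decision diagram, and Hliněný [15] and Král' [17] use tree decompositions with few states. The equivalence of Bayesian and dominant-strategy implementation used in Section 3.4 is due to Manelli and Vincent [19] and Gershkov et al. [11].

### 1.2 Our Results

Types are independent throughout, and $D$ is their total number. Our main result is Theorem 3.1. If the feasibility space is a polymatroid with a decision diagram of width $\omega$, then the implementable interim rules are exactly the projection of an explicit program of size $O(\omega D^2)$. The table lists the main cases.

| Setting | Size of the exact program |
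|---|---|
| One item (known [1]) | $O(D^2)$ |
| $k$ identical units | $O(kD^2)$ |
| Position auctions | $O(nD^2)$ |
| Matroids over $\mathbb F_q$ of branch-width at most $w$ | $O\big(D^2(2n)^{w^2\log_2 q}\big)$ |
| Flows to a common sink at depth $h$, integer data, capacities at most $C$ | $D^2(C+1)^{O(\min\{h,\log n\})}$ |

The program keeps one interim rule for each residual market and never represents a joint distribution of winners. The rules of neighbouring residual markets are required to *interlace*. These local conditions imply all of Border's inequalities. They also exclude no implementable rule, because in a polymatroid one priority order is optimal in all residual markets at once.

Section 4 shows that, for minor-closed classes of matroids over a finite field, the construction has polynomial size whenever exact optimization is tractable at all, assuming $\mathsf{FP}\ne\#\mathsf P$. Section 5 treats the tree networks of [12] with a common sink. On general such trees our bound is only quasi-polynomial.

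## 2 Preliminaries

### 2.1 Model and Notation

We write $[n]=\{1,\dots,n\}$ and $X+i=X\cup\{i\}$. For a vector $x$ and a set $S$ of its coordinates, $x(S)=\sum_{t\in S}x(t)$. Inequalities between vectors hold coordinatewise. In algorithmic statements all input numbers are rational.

**Polymatroid settings.** Bidder $i\in[n]$ has a type $v_i$ from a finite set $V_i$, drawn independently with probabilities $f_i(t)>0$. We regard the sets $V_i$ as disjoint, and put
$$T_i=V_i\cup\dots\cup V_n,\qquad T_{n+1}=\emptyset,\qquad T=T_1,\qquad D=|T|.$$
The feasibility space is
$$\mathcal A=\{a\in\mathbb R_+^n : a(X)\le\rho(X)\text{ for all }X\subseteq[n]\},$$
where the *rank function* $\rho$ is monotone and submodular, with $\rho(\emptyset)=0$. An allocation rule maps each type profile $v$ to a point $a(v)\in\mathcal A$.

**Definition 2.1 (Diagram).** A *diagram* for $\rho$ has layers of nodes $U_1=\{r\},U_2,\dots,U_{n+1}$. Every $u\in U_i$ with $i\le n$ has a label $\delta_u$ and two successors $u_0,u_1\in U_{i+1}$. A set $X\subseteq[n]$ traces a path from $r$, moving from $u\in U_i$ to $u_1$ if $i\in X$ and to $u_0$ otherwise.

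We require that every node lies on such a path, and that $\rho(X)$ is the sum of the labels of the path's nodes in the layers $i\in X$. The *width* is $\omega=\max_i|U_i|$.

For $u\in U_i$ and $Z\subseteq\{i,\dots,n\}$, let $\rho_u(Z)$ be the same sum for the path that starts at $u$. If $Y\subseteq[i-1]$ leads from $r$ to $u$, then $\rho_u(Z)=\rho(Y\cup Z)-\rho(Y)$. So $\rho_u$ is again a rank function, and we call it the *residual market* at $u$. For $Z\subseteq\{i+1,\dots,n\}$,
$$\rho_u(Z)=\rho_{u_0}(Z),\qquad \rho_u(Z+i)=\delta_u+\rho_{u_1}(Z).\tag{1}$$

Two examples have small width.

* **Multi-unit auctions.** There are $k$ units, and bidder $i$ can use up to $d_i\in\mathbb N$ of them, so $\rho(X)=\min\{k,d(X)\}$. A node records the number $j$ of units left. Its label is $\min\{j,d_i\}$, which is subtracted from $j$ on the way to $u_1$. The width is at most $k+1$.
* **Position auctions.** Given click rates $\alpha_1\ge\dots\ge\alpha_n\ge0$, we have $\rho(X)=\alpha_1+\dots+\alpha_{|X|}$. A node records the number $j$ of positions taken, and its label is $\alpha_{j+1}$. The width is at most $n+1$.

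### 2.2 Incentive Compatibility

The interim allocation of a rule is $A_i(t)=\mathbb E[a_i(v)\mid v_i=t]$. Interim payments $P_i(t)$ are defined in the same way from a payment rule $p$.

In a *single-parameter* setting, the types are values $0\le v_{i,1}<\dots<v_{i,K_i}$, and the utility of bidder $i$ is $v_ia_i-p_i$. We abbreviate $A_i(l)=A_i(v_{i,l})$ and $P_i(l)=P_i(v_{i,l})$. As in [12], payments may be any real numbers, and truthfulness includes individual rationality.

By the local characterization of truthfulness ([18]; see [12, Lemma 2.1]), an auction is Bayesian incentive compatible (BIC) if and only if, for all $i$ and $l\ge2$,
$$\begin{gathered}P_i(1)\le v_{i,1}A_i(1),\\ v_{i,l-1}\big(A_i(l)-A_i(l-1)\big)\le P_i(l)-P_i(l-1)\le v_{i,l}\big(A_i(l)-A_i(l-1)\big).\end{gathered}\tag{IC}$$
It is dominant-strategy incentive compatible (DSIC) if and only if the same inequalities hold for $a_i(\cdot,v_{-i})$ and $p_i(\cdot,v_{-i})$, for every $v_{-i}$. Note that (IC) forces each $A_i$ to be nondecreasing.

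### 2.3 Reduced Forms

The *reduced form* of an allocation rule is the vector $x\in\mathbb R^T$ with $x(t)=f_i(t)A_i(t)$ for $t\in V_i$. Let $\mathcal B$ be the set of all reduced forms. For $S\subseteq T$, put
$$I(S,v)=\{i:v_i\in S\},\qquad g(S)=\mathbb E\big[\rho(I(S,v))\big].$$

A list $\pi=(t_1,\dots,t_m)$ of distinct types defines a *priority rule*. Let $S_j=\{t_1,\dots,t_j\}$. A bidder of type $t_j$ receives $\rho(I(S_j,v))-\rho(I(S_{j-1},v))$, and bidders of unlisted types receive nothing. This is the greedy algorithm applied at each profile, so the rule is feasible. It is integral when $\rho$ is. Its reduced form $x^\pi$ satisfies
$$x^\pi(t_j)=g(S_j)-g(S_{j-1})$$
and vanishes on unlisted types.

The following generalization of Border's theorem is known. We include its proof in Appendix A.

**Lemma 2.2 ([1, 6]).** *We have*
$$\mathcal B=\{x\in\mathbb R_+^T: x(S)\le g(S)\text{ for all }S\subseteq T\}=\operatorname{conv}\{x^\pi:\pi\text{ a list}\}.$$

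In particular, the maximum of $x(S)$ over $\mathcal B$ is $g(S)$.

## 3 The Compact Program: an Interlacing Approach

> **Theorem 3.1 (Compact Reduced Forms).** Consider a polymatroid setting with independent types, $D$ types in total, and a given diagram of width $\omega$.
>
> 1. The linear program (L1)–(L4) below has $O(\omega D^2)$ variables and constraints. Its projection onto the variables $x^r$ is exactly $\mathcal B$.
> 2. In a single-parameter setting, add the constraints (IC), with $A_i(t)=x^r(t)/f_i(t)$. The feasible pairs $(A,P)$ are then exactly the interim rules of BIC auctions, and also exactly those of DSIC auctions.
> 3. From any feasible point one can compute, in time polynomial in the encoding of the point, the priors and the diagram, a lottery over at most $D+1$ priority rules with reduced form $x^r$. In the setting of Point 2, these rules can be chosen to be DSIC auctions whose lottery also has the interim payments $P$.

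The examples of Section 2.1 give the following at once.

**Corollary 3.2.** *With independent types, $\mathcal B$ is the projection of a linear program of size $O(kD^2)$ for $k$-unit auctions, and of size $O(nD^2)$ for position auctions.*

We state the program in Section 3.1. Sections 3.2 and 3.3 prove Point 1, and Section 3.4 proves Points 2 and 3.

### 3.1 The Program

Every node $u\in U_i$ has a vector of variables $x^u\in\mathbb R^{T_i}$, which is empty when $i=n+1$. For $i\le n$ and every $t\in V_i$, it also has a scalar $y^{u,t}$ and a vector $z^{u,t}\in\mathbb R^{T_{i+1}}$. The constraints, for all $i\in[n]$, $u\in U_i$ and $t\in V_i$, are
$$x^{u_1}\le z^{u,t}\le x^{u_0},\tag{L1}$$
$$0\le y^{u,t}\le\delta_u-\big(z^{u,t}-x^{u_1}\big)(T_{i+1}),\tag{L2}$$
$$x^u(t)=f_i(t)\,y^{u,t},\tag{L3}$$
$$x^u(s)=\sum_{t'\in V_i}f_i(t')\,z^{u,t'}(s)\qquad\text{for all }s\in T_{i+1}.\tag{L4}$$
A node of $U_i$ contributes $O(|V_i|\,D)$ variables and constraints. The total is therefore $O(\omega D^2)$.

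The intended meaning is as follows. The later bidders receive $x^{u_0}$ if bidder $i$ is absent, and $x^{u_1}$ if she is served before all of them. When she has type $t$, they receive something in between, namely $z^{u,t}$. Whatever they keep above $x^{u_1}$ is deducted from the amount $\delta_u$ that she could have taken.

A node may have several predecessors, and all of them use the *same* vector $x^u$. A feasible point therefore need not describe any sequential allocation process. Only the vectors $x^u$ are claimed to be implementable.

For $u\in U_i$ and $S\subseteq T$, define
$$g_u(S)=\mathbb E\big[\rho_u\big(I(S,v)\cap\{i,\dots,n\}\big)\big].$$
This depends only on $S\cap T_i$, and $g_r=g$. By (1) and independence, for $i\le n$,
$$g_u(S)=f_i(S\cap V_i)\,\big(\delta_u+g_{u_1}(S)\big)+f_i(V_i\setminus S)\,g_{u_0}(S).\tag{2}$$
In particular, $g$ can be evaluated in polynomial time.

### 3.2 Every Feasible Point Is Implementable

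**Lemma 3.3.** *In every feasible point, each node $u\in U_i$ satisfies $x^u\ge0$ and $x^u(S)\le g_u(S)$ for all $S\subseteq T_i$. Hence $x^r\in\mathcal B$.*

*Proof.* We use backward induction on $i$. The case $i=n+1$ is trivial, so let $u\in U_i$ with $i\le n$. We have $y^{u,t}\ge0$ and $z^{u,t}\ge x^{u_1}\ge0$, and so $x^u\ge0$.

Fix $S\subseteq T_i$ and let $S'=S\setminus V_i$. By (L3) and (L4),
$$x^u(S)=\sum_{t\in V_i\cap S}f_i(t)\big(y^{u,t}+z^{u,t}(S')\big)+\sum_{t\in V_i\setminus S}f_i(t)\,z^{u,t}(S').\tag{3}$$

For the first sum, note that $z^{u,t}-x^{u_1}$ is nonnegative by (L1). So (L2) implies $y^{u,t}\le\delta_u-(z^{u,t}-x^{u_1})(S')$. With the induction hypothesis, this gives
$$y^{u,t}+z^{u,t}(S')\le\delta_u+x^{u_1}(S')\le\delta_u+g_{u_1}(S).$$

For the second sum, (L1) and the induction hypothesis give
$$z^{u,t}(S')\le x^{u_0}(S')\le g_{u_0}(S).$$

Substituting both bounds into (3) and using (2) yields $x^u(S)\le g_u(S)$. The last claim follows from Lemma 2.2. ∎

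### 3.3 Every Implementable Rule Is Feasible

**Lemma 3.4.** *For every list $\pi$ there is a feasible point with $x^r=x^\pi$.*

*Proof.* Let $\pi=(t_1,\dots,t_m)$. We run this one list in every residual market. That is, for $u\in U_i$ we set
$$x^u(t_j)=g_u(S_j)-g_u(S_{j-1})\qquad\text{if }t_j\in T_i,$$
and $x^u=0$ on unlisted types. Then $x^r=x^\pi$. Since $g_u$ ignores types outside $T_i$, the sum telescopes:
$$x^u(S_j\cap T_i)=g_u(S_j).\tag{4}$$

Now fix $u\in U_i$ with $i\le n$. For a listed type $t=t_j\in V_i$, put
$$y^{u,t}=\delta_u+g_{u_1}(S_j)-g_{u_0}(S_j),\qquad z^{u,t}(s)=\begin{cases}x^{u_0}(s)&\text{if }s\in S_j,\\ x^{u_1}(s)&\text{otherwise.}\end{cases}$$
For an unlisted type $t\in V_i$, put $y^{u,t}=0$ and $z^{u,t}=x^{u_0}$. We check the four constraints.

*Constraint (L1).* It suffices to show that $x^{u_1}\le x^{u_0}$. Let $s=t_j$ be a type of a bidder $l>i$, and consider a profile with $v_l=s$. Let $Z=I(S_{j-1},v)\cap\{i+1,\dots,n\}$. By (1) and the submodularity of $\rho_u$,
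$$\rho_{u_1}(Z+l)-\rho_{u_1}(Z)=\rho_u(Z+i+l)-\rho_u(Z+i)\le\rho_u(Z+l)-\rho_u(Z)=\rho_{u_0}(Z+l)-\rho_{u_0}(Z).$$
Profiles with $v_l\ne s$ contribute to neither $x^{u_1}(s)$ nor $x^{u_0}(s)$. Taking expectations gives $x^{u_1}(s)\le x^{u_0}(s)$. On unlisted types both vectors vanish.

*Constraint (L2).* By (1) and the monotonicity of $\rho_u$,
$$\delta_u+g_{u_1}(S)-g_{u_0}(S)\ge0\qquad\text{for all }S\subseteq T.\tag{5}$$
If $t=t_j$ is listed, then (4) gives $(z^{u,t}-x^{u_1})(T_{i+1})=g_{u_0}(S_j)-g_{u_1}(S_j)$. So the upper bound in (L2) holds with equality, and $y^{u,t}\ge0$ by (5).

If $t$ is unlisted, then $(z^{u,t}-x^{u_1})(T_{i+1})=g_{u_0}(S_m)-g_{u_1}(S_m)$. This is at most $\delta_u$ by (5).

*Constraint (L3).* Let $t=t_j\in V_i$. Passing from $S_{j-1}$ to $S_j$ changes neither $g_{u_0}$ nor $g_{u_1}$, and it raises $f_i(S\cap V_i)$ by $f_i(t)$. So (2) gives $x^u(t)=f_i(t)\,y^{u,t}$. For an unlisted $t$, both sides are zero.

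*Constraint (L4).* Let $s=t_j\in T_{i+1}$, and let $\beta$ be the total probability of the types of bidder $i$ that are listed before $s$. Passing from $S_{j-1}$ to $S_j$ leaves $f_i(S\cap V_i)=\beta$ unchanged. So (2) gives
$$x^u(s)=\beta\,x^{u_1}(s)+(1-\beta)\,x^{u_0}(s).$$
By definition, $z^{u,t}(s)$ equals $x^{u_1}(s)$ if $t$ is listed before $s$, and $x^{u_0}(s)$ for every other $t\in V_i$. This proves (L4) for $s$. For an unlisted $s$, all terms are zero. ∎

The projection of the program is convex. It contains every $x^\pi$ by Lemma 3.4, so it contains $\mathcal B$ by Lemma 2.2. Together with Lemma 3.3, this proves Point 1 of Theorem 3.1.

### 3.4 Recovering the Auction

We use a standard algorithmic form of Carathéodory's theorem [14, Theorem 6.5.11]. If linear optimization over a rational polytope in $\mathbb R^D$ takes polynomial time, then any rational point of it can be written in polynomial time as a convex combination of at most $D+1$ vertices.

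Our polytopes are projections of explicit programs, so this applies. Moreover, LP duality describes the normal cone of a given vertex explicitly. Any relative interior point of that cone is an objective for which the vertex is the unique maximizer, and such a point can be found in polynomial time.

Apply this to $\mathcal B$. Given such an objective, list the types of positive weight in decreasing order of weight. By Lemma 2.2 and the greedy algorithm [7], this list produces the vertex. That proves the first part of Point 3.

For single-parameter settings, let $\mathcal B^\uparrow$ consist of the points of $\mathcal B$ at which every $A_i$ is nondecreasing. Call a priority rule *monotone* if $a_i(\cdot,v_{-i})$ is nondecreasing for all $i$ and $v_{-i}$. The next lemma is Myerson's ironing argument. Its proof is in Appendix B.

**Lemma 3.5.** *For every $\gamma\in\mathbb R^T$, one can find in polynomial time a monotone priority rule whose reduced form maximizes $\gamma\cdot x$ over $\mathcal B^\uparrow$.*

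*Proof of Point 2 and of the second part of Point 3.* Every DSIC auction is BIC, and by Point 1 the interim rules of every BIC auction are feasible.

Conversely, let $(A,P)$ be feasible. Its reduced form lies in $\mathcal B^\uparrow$. Decompose it into at most $D+1$ vertices of $\mathcal B^\uparrow$. For each vertex, apply Lemma 3.5 to an objective that this vertex uniquely maximizes. The result is a lottery over monotone priority rules with interim allocation $A$.

By (IC), there are numbers $\theta_{i,l}\in[v_{i,l-1},v_{i,l}]$ such that
$$P_i(l)-P_i(l-1)=\theta_{i,l}\big(A_i(l)-A_i(l-1)\big).$$
Equip each rule $a$ in the lottery with the payments
$$p_i(l,v_{-i})=v_{i,1}a_i(1,v_{-i})-\big(v_{i,1}A_i(1)-P_i(1)\big)+\sum_{j=2}^{l}\theta_{i,j}\big(a_i(j,v_{-i})-a_i(j-1,v_{-i})\big).$$
Since $a$ is monotone, these satisfy the ex-post form of (IC). So each rule is a DSIC auction. Averaging the formula over the lottery and over $v_{-i}$ gives $P_i(l)$. ∎

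**Remark 3.6.** Any linear objective and any linear side constraints on $(A,P)$ can be added to the program. Examples are a welfare floor, quotas for groups of bidders, and interim budgets.

Point 1 does not need types to be one-dimensional. Suppose that there are several goods, each with its own polymatroid constraint, and that bidders are additive across goods. Rules for different goods can be run side by side. So one copy of (L1)–(L4) per good, together with the BIC constraints between all pairs of types of each bidder, is an exact program for the optimal BIC auction.

## 4 Matroid Settings: a Dichotomy

An *exact program* for a setting is a rational linear system whose projection is $\mathcal B$. Recall that a matroid has branch-width at most $w$ if its elements are the leaves of a cubic tree in which every edge induces a partition $(X,[n]\setminus X)$ with
$$\rho(X)+\rho([n]\setminus X)-\rho([n])\le w.$$
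(Some authors add $1$ to the left-hand side.) For example, graphs of bounded treewidth have cycle matroids of bounded branch-width.

> **Theorem 4.1 (Dichotomy).** Fix a finite field $\mathbb F_q$ and a minor-closed class $\mathcal M$ of $\mathbb F_q$-representable matroids. An instance consists of independent finite priors and a matrix over $\mathbb F_q$ representing a member of $\mathcal M$.
>
> 1. If $\mathcal M$ has branch-width at most $w$, an exact program of size $O\big(D^2(2n)^{w^2\log_2q}\big)$ can be computed in polynomial time.
> 2. If $\mathcal M$ has unbounded branch-width, linear optimization over $\mathcal B$ is $\#\mathsf P$-hard. Hence no polynomial-time algorithm computes exact programs unless $\mathsf{FP}=\#\mathsf P$.

### 4.1 From Hierarchies to Diagrams

A *hierarchy with $\kappa$ states* is a rooted binary tree whose leaves are the bidders, together with the following data. Identify each node with the set $X$ of leaves below it. Each node has a function $\sigma_X$ on the subsets of $X$. This function takes at most $\kappa$ values and satisfies
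$$\sigma_X(Y)=\sigma_X(Y')\ \Longrightarrow\ \rho(Y\cup Z)-\rho(Y)=\rho(Y'\cup Z)-\rho(Y')\quad\text{for all }Z\subseteq[n]\setminus X.\tag{6}$$

The *Strahler number* of a leaf is $1$. That of an inner node is the maximum over its two children, plus $1$ if the two numbers are equal. A tree of Strahler number $H$ has at least $2^{H-1}$ leaves, so $H\le1+\log_2n$.

**Lemma 4.2.** *Suppose that $\rho$ has a hierarchy with $\kappa$ states and Strahler number $H$. After renumbering the bidders, $\rho$ has a diagram of width at most $\kappa^H$. If $\rho$ and the functions $\sigma_X$ can be evaluated in polynomial time, the diagram can be built in time polynomial in the input size and $\kappa^H$.*

*Proof.* Number the leaves in depth-first order, always visiting a child of larger Strahler number first. We claim that every prefix of this order is a disjoint union of at most $H$ nodes. By induction, this holds for a prefix inside the first child. Any longer prefix consists of the first child and a prefix of the second child, whose Strahler number is at most $H-1$. This proves the claim.

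Fix such a decomposition $X_1,X_2,\dots$ of every prefix $[i-1]$. The *signature* of $Y\subseteq[i-1]$ is the tuple of the values $\sigma_{X_j}(Y\cap X_j)$. There are at most $\kappa^H$ signatures. Write $Y\approx_iY'$ if
$$\rho(Y\cup Z)-\rho(Y)=\rho(Y'\cup Z)-\rho(Y')\qquad\text{for all }Z\subseteq\{i,\dots,n\}.$$

Equal signatures imply $Y\approx_iY'$. To see this, let $Y_j=Y\cap X_j$ and $W=Y\setminus X_j$. Then
$$\rho(Y\cup Z)-\rho(Y)=\big[\rho(Y_j\cup W\cup Z)-\rho(Y_j)\big]-\big[\rho(Y_j\cup W)-\rho(Y_j)\big].$$
By (6), replacing $Y_j$ by $Y'\cap X_j$ changes neither bracket. Make this replacement for one $j$ after another.

We now build the layers in order. A node $u\in U_i$ is a signature, stored with a representative set $Y_u\subseteq[i-1]$. Its label is $\delta_u=\rho(Y_u+i)-\rho(Y_u)$. Its successors $u_0$ and $u_1$ are the signatures of $Y_u$ and $Y_u+i$, regarded as subsets of $[i]$. A successor is created, with that set as its representative, if it does not yet exist.

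The relation $Y\approx_iY'$ implies both $Y\approx_{i+1}Y'$ and $Y+i\approx_{i+1}Y'+i$. By induction, every set $Y\subseteq[i-1]$ that leads to $u$ satisfies $Y\approx_iY_u$. Hence $\delta_u=\rho(Y+i)-\rho(Y)$, and the labels along each path telescope to the rank. ∎

### 4.2 Bounded Branch-Width

*Proof of Point 1 of Theorem 4.1.* For fixed $w$ and $q$, a branch-decomposition of width at most $w$ can be found in polynomial time [16]. Root it by subdividing an edge. Write $\langle Y\rangle$ for the span of the columns in $Y$, and define
$$\sigma_X(Y)=\langle Y\rangle\cap\langle[n]\setminus X\rangle .$$
This is a subspace of $\langle X\rangle\cap\langle[n]\setminus X\rangle$, which has dimension at most $w$. So $\sigma_X$ takes at most $q^{w^2}$ values. For $Z\subseteq[n]\setminus X$,
$$\rho(Y\cup Z)-\rho(Y)=\dim\langle Z\rangle-\dim\big(\sigma_X(Y)\cap\langle Z\rangle\big),$$
which proves (6).

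Lemma 4.2 now gives a diagram of width at most $q^{w^2(1+\log_2n)}=(2n)^{w^2\log_2q}$. Apply Theorem 3.1. ∎

### 4.3 Unbounded Branch-Width

We use two known results.

* For every planar graph $G$ and finite field $\mathbb F_q$, every $\mathbb F_q$-representable matroid of sufficiently large branch-width has the cycle matroid of $G$ as a minor (Geelen, Gerards and Whittle [10]).
* Let the edges of an undirected graph $G$ be present independently. Computing the probability that two given terminals are connected is $\#\mathsf P$-hard, even if $G$ remains planar after an edge $e_0$ between the terminals is added (Provan [23]).

*Proof of Point 2 of Theorem 4.1.* Take an instance $G$ of the second problem. By the first result, $\mathcal M$ contains the cycle matroid of $G+e_0$. Its signed incidence matrix represents it over $\mathbb F_q$.

Each edge of $G$ becomes a bidder with types "present" and "absent", and $e_0$ becomes a bidder with a single type $t_0$. Let $S$ be the set of "present" types. Adding $e_0$ raises the rank exactly when the terminals are disconnected. Hence
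$$g(S+t_0)-g(S)=\Pr[\text{the terminals are disconnected}].$$
By Lemma 2.2, both terms on the left are optima of linear functions over $\mathcal B$. ∎

## 5 Application: Buying Flows to a Common Sink

In the network setting of [12], bidder $i$ wants to send a demand $d_i$ along a fixed path of a tree with edge capacities $c_e$, and may be served fractionally. We consider the case in which all paths end at the same sink. The case of a common source is symmetric.

We measure allocations in units of flow, which only rescales the variables of [12]. The feasibility space is
$$\Big\{a\in\mathbb R^n_+ : a_i\le d_i\text{ for all }i,\quad \sum_{i\text{ uses }e}a_i\le c_e\text{ for all }e\Big\}.$$
This is a polymatroid, and $\rho(X)$ is the maximum flow that the bidders in $X$ can send to the sink [21].

**Theorem 5.1.** *Suppose that types are independent, that all paths end at a common sink and have at most $h$ edges, and that demands and capacities are positive integers, with capacities at most $C$. Then there is an exact program of size $O\big(D^2(C+1)^H\big)$, where*
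$$H\le\min\{h+2,\ 1+\log_2n\}.$$
*If the network is a path directed towards the sink, then $H\le2$. The program can be computed in time polynomial in the input size and $(C+1)^H$.*

*Proof.* Delete the parts of the network that no bidder uses. The *branches* at a vertex are its incoming subtrees and the individual bidders located there.

We build a hierarchy from the leaves of the network towards the sink. At each vertex, merge the branches one at a time, starting with the subtrees. If all branches have Strahler number at most $j$, the result has Strahler number at most $j+1$. This gives $H\le h+2$. On a path, only single leaves are ever merged into the current tree, so $H\le2$.

It remains to define the states. For a leaf $X$, put $\sigma_X(Y)=Y$, which takes $2\le C+1$ values. Otherwise $X$ is a union of branches at some vertex. For $Y\subseteq X$, let $\phi(Y)$ be the maximum flow that $Y$ can deliver to that vertex.

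If the vertex is not the sink, put $\sigma_X(Y)=\min\{C,\phi(Y)\}$. This takes at most $C+1$ values. For $Z$ disjoint from $X$, the maximum flow that $Y\cup Z$ can send through the outgoing edge $e$ is $\min\{c_e,\phi(Y)+\phi'(Z)\}$, where $\phi'(Z)$ is the contribution of the other branches. Since $c_e\le C$, the rank $\rho(Y\cup Z)$ depends on $Y$ only through $\sigma_X(Y)$. This gives (6).

If the vertex is the sink, then $\rho(Y\cup Z)-\rho(Y)=\rho(Z)$, and a single state suffices.

The theorem now follows from Lemma 4.2 and Theorem 3.1. ∎

The program thus has polynomial size when $C$ is constant. It also has polynomial size when $C$ is polynomially bounded and the network is a path or has bounded depth. Neither the common sink nor the bound on the capacities can simply be dropped.

**Proposition 5.2.** *Linear optimization over the reduced forms is $\#\mathsf P$-hard in each of the following cases:*

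1. *a single edge, with the demands and the capacity written in binary;*
2. *a path with unit demands and unit capacities, with arbitrary sources and sinks.*

*Proof.* Let $b_1,\dots,b_n$ and $B\ge2$ be positive integers, and let $X$ be a uniformly random subset of $[n]$. Computing $\Pr[b(X)\ge B]$ amounts to counting knapsack solutions, which is $\#\mathsf P$-hard. In both cases, bidder $i\in[n]$ has two equally likely types, "present" and "absent".

For the first case, give bidder $i$ the demand $b_i$, and give the edge the capacity $B$. The maximum expected flow of the present bidders is $\mathbb E[\min\{B,b(X)\}]$. Subtracting the same quantity for capacity $B-1$ gives $\Pr[b(X)\ge B]$.

For the second case, let bidder $i$ use only the $i$-th edge, with weight $b_i$ when present and $0$ otherwise. Add one bidder with a single type and weight $B$ who uses the whole path. The maximum expected weight is $\mathbb E[\max\{B,b(X)\}]$. Subtracting the same quantity for weight $B-1$ gives $\Pr[b(X)<B]$. ∎

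For general trees with a common sink and polynomially bounded capacities, Theorem 5.1 gives size $D^2n^{O(\log n)}$. We do not know whether polynomial size is possible there.

## References

1. S. Alaei, H. Fu, N. Haghpanah, J. Hartline, A. Malekian. Efficient computation of optimal auctions via reduced forms. *Math. Oper. Res.* 44(3), 2019. Preliminary version in EC 2012.
2. K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica* 59(4), 1991.
3. K. C. Border. Reduced form auctions revisited. *Economic Theory* 31, 2007.
4. Y. Cai, C. Daskalakis, S. M. Weinberg. An algorithmic characterization of multi-dimensional mechanisms. STOC 2012.
5. Y. Cai, C. Daskalakis, S. M. Weinberg. Optimal multi-dimensional mechanism design: reducing revenue to welfare maximization. FOCS 2012.
6. Y.-K. Che, J. Kim, K. Mierendorff. Generalized reduced-form auctions: a network-flow approach. *Econometrica* 81(6), 2013.
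7. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
8. E. Elkind. Designing and learning optimal finite support auctions. SODA 2007.
9. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62(2), 2015.
10. J. Geelen, B. Gerards, G. Whittle. Excluding a planar graph from GF($q$)-representable matroids. *J. Combin. Theory Ser. B* 97(6), 2007.
11. A. Gershkov, J. K. Goeree, A. Kushnir, B. Moldovanu, X. Shi. On the equivalence of Bayesian and dominant strategy implementation. *Econometrica* 81(1), 2013.
12. Y. Giannakopoulos, J. Hahn. Discrete single-parameter optimal auction design. arXiv:2406.08125. Preliminary version in SAGT 2024.
13. P. Gopalan, N. Nisan, T. Roughgarden. Public projects, Boolean functions, and the borders of Border's theorem. EC 2015.
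14. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
15. P. Hliněný. The Tutte polynomial for matroids of bounded branch-width. *Combin. Probab. Comput.* 15(3), 2006.
16. P. Hliněný, S. Oum. Finding branch-decompositions and rank-decompositions. *SIAM J. Comput.* 38(3), 2008.
17. D. Král'. Decomposition width of matroids. *Discrete Appl. Math.* 160(6), 2012.
18. A. Malakhov, R. V. Vohra. Single and multi-dimensional optimal auctions: a network approach. Discussion paper, Northwestern University, 2004.
19. A. M. Manelli, D. R. Vincent. Bayesian and dominant-strategy implementation in the independent private-values model. *Econometrica* 78(6), 2010.
20. R. K. Martin, R. L. Rardin, B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.* 38(1), 1990.
21. N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Math. Program.* 7, 1974.
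22. R. B. Myerson. Optimal auction design. *Math. Oper. Res.* 6(1), 1981.
23. J. S. Provan. The complexity of reliability computations in planar and acyclic graphs. *SIAM J. Comput.* 15(3), 1986.
24. T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142, 2013.
25. T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM* 64(6), 2017.
26. K. Sekine, H. Imai, S. Tani. Computing the Tutte polynomial of a graph of moderate size. ISAAC 1995.
27. R. V. Vohra. *Mechanism Design: A Linear Programming Approach*. Cambridge University Press, 2011.
28. *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*. arXiv:2612.35578, 2026.

## Appendix

### A Proof of Lemma 2.2

Let $Q=\{x\ge0:x(S)\le g(S)\text{ for all }S\subseteq T\}$. Every reduced form lies in $Q$, because
$$x(S)=\mathbb E\Big[\sum_{i\in I(S,v)}a_i(v)\Big]\le\mathbb E\big[\rho(I(S,v))\big]=g(S).$$

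For a fixed profile $v$, the map $S\mapsto I(S,v)$ preserves unions and intersections. So $S\mapsto\rho(I(S,v))$ is monotone and submodular, and hence so is its expectation $g$. By Edmonds' theorem [7], $Q$ is the convex hull of its greedy vectors, and these are the vectors $x^\pi$.

Each $x^\pi$ lies in $\mathcal B$, and $\mathcal B$ is convex. Therefore $Q\subseteq\mathcal B$. ∎

### B Proof of Lemma 3.5

Fix a bidder $i$. For $l=1,\dots,K_i+1$, put
$$q_l=\sum_{j\ge l}f_i(v_{i,j}),\qquad \Gamma_l=\sum_{j\ge l}f_i(v_{i,j})\,\gamma(v_{i,j}).$$
Take the least concave majorant of the points $(q_l,\Gamma_l)$, and let $\bar\gamma(v_{i,l})$ be its slope on $[q_{l+1},q_l]$. Then $\bar\gamma$ is nondecreasing on $V_i$, and
$$\sum_{j\ge l}f_i(v_{i,j})\,\bar\gamma(v_{i,j})\ge\Gamma_l,$$
with equality whenever $v_{i,l}$ is the lowest type in a level set of $\bar\gamma$.

A nonnegative nondecreasing function $A_i$ is a nonnegative combination of indicators of upper sets. Hence $\gamma\cdot x\le\bar\gamma\cdot x$ for all $x\in\mathcal B^\uparrow$. Equality holds if every $A_i$ is constant on the level sets of $\bar\gamma$ in $V_i$.

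Let $\pi$ list the types with $\bar\gamma>0$ in decreasing order of $\bar\gamma$. Break ties first by bidder index and then by decreasing value. The priority rule of $\pi$ maximizes $\sum_i\bar\gamma(v_i)a_i$ over $\mathcal A$ at every profile [7], so $x^\pi$ maximizes $\bar\gamma\cdot x$ over $\mathcal B$.

Under this rule, a listed bidder receives her marginal contribution to the set of other bidders listed ahead of her. This set can only shrink as her value rises, and it does not change within a level set of $\bar\gamma$. By submodularity the rule is monotone, and it is constant on level sets. Therefore $x^\pi\in\mathcal B^\uparrow$, and for every $x\in\mathcal B^\uparrow$,
$$\gamma\cdot x\le\bar\gamma\cdot x\le\bar\gamma\cdot x^\pi=\gamma\cdot x^\pi.\qquad∎$$
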